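# Approximating Means under Dynamic Time Warping in Time Subexponential in Their Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ bounded point sequences of length at most $m$, we look for a mean of length at most $\ell$ under the $p$-Dynamic Time Warping distance. The known approximation schemes take time exponential in $\ell$. We achieve additive error $\varepsilon$ per vertex from $\ell^{O(\log\log\log\ell/\log\log\ell)}$ random input sequences, in time $2^{\ell^{o(1)}}+\ell^{o(1)}m$. This holds for all inputs when $\ell$ is a small fraction of $m$, and for every $\ell$ in comparison with warpings of bounded slope. The exponent is optimal up to the triple logarithm. Already for time series in $[0,1]$, every algorithm must read $\ell^{\Omega(1/\log\log\ell)}$ sequences, and it needs time $2^{\ell^{\Omega(1/\log\log\ell)}}$ under the Exponential Time Hypothesis. The algorithm extends to clustering.

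## 1 Introduction

Dynamic time warping (DTW) compares two point sequences by pairing their vertices in order, with repetitions allowed, and adding up the distances of the pairs. It originated in speech recognition [19] and is now a standard way to compare time series that run at different speeds. It is not a metric. It is also unstable: one vertex can absorb an arbitrarily long stretch of the other sequence, so changing that vertex can change the distance drastically.

A mean of a collection of sequences minimizes the sum of their DTW distances to it, each raised to a fixed power. Computing a mean is NP-hard [7, 8]. Buchin, Driemel, van Greevenbroek, Psarros and Rohde [6] proposed allowing only $\ell$ vertices in the mean, both for tractability and to suppress overfitting. Their running times are exponential in $\ell$, and they left hardness of approximation open. This raises two questions. Is the exponential dependence on $\ell$ necessary? And how much does a mean of length $\ell$ overfit, that is, how many sequences must a sample contain to determine a good mean?

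We answer both questions for bounded data and additive error. The necessary sample size is $\ell^{1/(\log\log\ell)^{1+o(1)}}$, far below the number of parameters of the mean but above every power of $\log\ell$. Under the Exponential Time Hypothesis (ETH), the running time is exponential in this quantity.

### 1.1 Related Work

The usual heuristic, DTW barycenter averaging [17], has no approximation guarantee. Brill et al. [5] compute an exact unrestricted mean in time $O(m^{2n+1}2^nn)$. The hardness results of [7, 8] concern exact computation.

For means of length $\ell$, the paper [6] gives a $(2^p+\varepsilon)$-approximation in time roughly $nm^{\ell+1}$. For sums of distances in $\mathbb R^d$ it gives a $(1+\varepsilon)$-approximation in time roughly $nm(m^{1/p}/\varepsilon)^{d\ell}$. Conradi et al. [10] obtain polynomial time with an approximation factor polynomial in $m$, and coresets of size polynomial in $\ell$ and $m$. For additive error one can try all means with vertices in a net, using $O(\ell)$ samples and $2^{O(\ell)}$ candidates. We know of no earlier improvement on this. A constant-factor approximation of DTW cannot be recovered from a short summary of one sequence [4].

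Our upper bound builds on work on string alignment. Andoni, Krauthgamer and Onak [1] introduced the sampling of a tree at varying precisions. Mao and Rubinstein [15] observed that an alignment is almost straight at most scales. Saks and Seshadhri [20] improve sampled estimates in rounds. The closest result of this kind is the almost-linear approximation scheme for edit distance in [16], and we claim no priority for refining sampled alignments by online learning. For means, the sampled positions must be independent of the other sequence and of the scoring function, and we prove such a statement from scratch. The proof uses multilevel Monte Carlo estimation [12], optimistic exponential weights [18], and a regret decomposition as in [11].

Our lower bound follows Chen et al. [9] in encoding an interactive proof by an alignment. It combines a sum-check protocol [14] in the folding form of [2], cyclic shifts as in [1], and greedy codes for deletions [21].

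### 1.2 Overview of Results

Write $\kappa(\ell)=\ell^{\log\log\log\ell/\log\log\ell}$.

In Section 2 we give an approximation scheme that reads $\kappa(\ell)^{O(1)}$ sequences and takes time $2^{\kappa(\ell)^{O(1)}}$ beyond reading them (Theorem 10). It has two ingredients. First, a large class of alignment scores can be estimated from few, obliviously chosen positions of one sequence. Second, a near-optimal mean can be changed so that none of its vertices has to absorb a long stretch of any input. For noisy data the additive guarantee becomes a factor $1+\varepsilon$ (Corollary 11).

In Section 3 we prove nearly matching lower bounds on the sample size and the running time (Theorem 12). In particular, under ETH there is no polynomial or quasi-polynomial approximation scheme when $\ell$ is part of the input. Section 4 treats clustering.

### 1.3 Preliminaries

We fix a compact metric space $(X,\rho)$ of diameter at most $1$, such as a cube in $\mathbb R^d$, and constants $p,q\ge1$. We assume that finite nets of $X$ are available and that distances and arithmetic take constant time. The input is a multiset $T\subseteq X^{\le m}$ of $n$ sequences. We put $N=m+\ell$, and $\log$ has base $2$.

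**Definition 1.** A *warping* between $c$ and $\tau$ is a path of index pairs from $(1,1)$ to $(|c|,|\tau|)$ with steps $(0,1)$, $(1,0)$, $(1,1)$. Let $D(c,\tau)$ be the minimum of $\sum\rho(c_j,\tau_i)^p$ over all warpings, so that $D^{1/p}$ is the $p$-DTW distance. Put
$$\operatorname{cost}(T,c)=\sum_{\tau\in T}D(c,\tau)^{q/p},\qquad \mathrm{OPT}_\ell=\min_{c\in X^{\le\ell}}\operatorname{cost}(T,c).$$

**Definition 2.** A *partial warping* is a set of pairs $(j,i)$, totally ordered coordinatewise, in which the partners of each vertex of $c$ are consecutive. The *degree* of a vertex is its number of pairs. The *value* is $\sum\rho(c_j,\tau_i)^p$ plus the number of vertices of degree $0$ in both sequences. Let $D_A(c,\tau)$ be the least value when the vertices of $\tau$ have degree at most $A$. Let $D_{A,w}(c,\tau)$ be the least value when, in addition, the vertices of $c$ have degree at most $w$.

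Thus $D_A$ is at most the cost of any warping that obeys the slope constraint $A$.

**Observation 3.** Every partial warping has value at least $D(c,\tau)$. Moreover, $D\le D_A\le D+\ell$ for $|c|\le\ell$ and $A\ge1$.

*Proof.* A partial warping extends to a warping by adding pairs, each of which covers a new vertex and costs at most $1$. For the last inequality, keep only the first pair of each vertex of $\tau$ in an optimal warping. ∎

Put $\phi(z)=z^{q/p}$ and $\psi(\delta)=\max\{(q/p)\delta,\delta^{q/p}\}$. On $[0,1]$, the function $\phi$ is Lipschitz if $q\ge p$, and concave and subadditive otherwise. So for random $Z,Z'\in[0,1]$,
$$\mathbb E(Z-Z')_+\le\delta\quad\Longrightarrow\quad\mathbb E\big(\phi(Z)-\phi(Z')\big)_+\le\psi(\delta).\tag{1}$$

## 2 Subexponential Approximation of the Restricted Mean

### 2.1 Estimating an Alignment from Few Positions

**Definition 4.** A *window* is a pair $I=(x,y)$ of integers with $0\le x\le y\le L$. A *score* over a finite alphabet $\Sigma$ is a function $g(\sigma,I)\in[0,1]$ that vanishes when $x=y$ and does not decrease when $I$ is enlarged. For $c\in\Sigma^L$, put
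$$G_g(c)=\max_{0=x_0\le\dots\le x_L=L}\ \sum_{j=1}^L g\big(c_j,(x_{j-1},x_j)\big).$$

**Theorem 5.** For large $L$, there is a random seed that determines a set $S\subseteq[L]$ of size $\kappa(L)^{O(1)}$ with the following property. For every score $g$ there is an estimate $\widehat G_g(c)$, depending only on the seed, $g$ and $c|_S$, such that for every $c$,
$$\mathbb E\,\big|\widehat G_g(c)-G_g(c)\big|\le 4L/(\log L)^{0.01}.$$

The estimate is needed only in the analysis, so its running time does not matter.

The idea is as follows. A dynamic program on a tree reads all children of every node. Sampling a few children is safe if the node chooses among few alignments. We therefore keep short lists of alignments and extend them in rounds. Greedy extension alone could need one round per level, which would read everything. Hedging at the straight nodes needs far fewer rounds.

#### 2.1.1 The Estimator

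Set
$$H=\lceil\log L\rceil,\quad b=\lceil H^{0.01}\rceil,\quad h=\lceil\log_bL\rceil,\quad R=\lceil H^{0.9}\rceil,$$
$$\eta=H^{-0.4},\quad\zeta=H^{-5},\quad\omega=8\eta b,\quad\beta=\omega^{-1/2}.$$
Pad $c$ to length $b^h\le bL$ with letters of score $0$. Allow windows up to $b^h$, truncating them at $L$ when evaluating $g$. This does not change $G_g(c)$.

Place the letters at the leaves of a complete $b$-ary tree. A node $v$ has $|v|$ leaves and children $v_1,\dots,v_b$. Let $V(v,I)$ be the best total score of its letters on the window $I$, divided by $|v|$.

We measure distances between windows in the $\ell_1$-norm. Then $V(v,\cdot)$ is $1/|v|$-Lipschitz. Indeed, to move an end of $I$ inward by one, move all cut points at that end. To move it outward, move only the outermost cut point. Either operation changes at most one score.

A *cut vector* is a tuple $a=(a_0\le\dots\le a_b)$. Its window is $(a_0,a_b)$, and its *deviation* is $\max_i|a_i-a_0-i(a_b-a_0)/b|$. The *grid* of $v$ consists of the multiples of $\lceil|v|/H^3\rceil$. For a grid window $I'$, let $\mathcal A(v,I')$ be the set of grid cut vectors with window $I'$. The *band* $\mathcal B(v,I')$ consists of those with deviation at most $2\eta|v|$.

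In round $t=0,\dots,R$, each internal node $v$ has, for each grid window $I'$, a list $\mathcal L_t(v,I')$ of distributions on $\mathcal A(v,I')$. The lists define values as follows. At a leaf, $W_t=V$. At an internal node,
$$Q_t(v,a)=\frac1b\sum_{i=1}^bW_t\big(v_i,(a_{i-1},a_i)\big),$$
$$W_t(v,I)=\max\Big\{0,\ \max_{I',\ \mu\in\mathcal L_t(v,I')}\Big(\mathbb E_{a\sim\mu}Q_t(v,a)-\frac{\|I-I'\|}{|v|}\Big)\Big\}.\tag{2}$$

The lists of round $0$ are empty. In each round we compute estimates $\widehat W_t$ at all nodes by Lemma 6 below, using fresh random bits, and obtain $\widehat Q_t$ from them. For $t\ge1$, the list $\mathcal L_t(v,I')$ is $\mathcal L_{t-1}(v,I')$ with two additions:

- **Greedy:** the point mass on a maximizer of $\widehat Q_{t-1}(v,\cdot)$ in $\mathcal A(v,I')$.
- **Hedge:** the distribution on the band, if it is nonempty, proportional to $\exp\big(\beta(\widehat Q_{t-1}+\sum_{s=1}^{t-1}\widehat Q_s)\big)$.

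The final estimate is $b^h$ times $\widehat W_R(\text{root},(0,b^h))$, the latter clipped to $[0,1]$.

#### 2.1.2 Analysis

By induction on the height, $0\le W_t\le W_{t+1}\le V$, and $W_t(v,\cdot)$ is $1/|v|$-Lipschitz. Only windows with $\|I-I'\|\le|v|$ matter in (2). So the inner maximum has at most $2R(2H^3+1)^2\le H^8$ relevant terms. The next two lemmas are proved in Appendix A.1.

**Lemma 6.** Fix the lists of round $t$. There is a randomized procedure that, started at $v$, estimates $W_t(v,I)$ within $\zeta$ for all $I$, with failure probability at most $2^{-5H}$. It inspects lists and letters only on a set of nodes determined by its random bits. This set lies in the subtree of $v$ and has at most $H^{O(1)}\chi^i$ nodes at distance $i$ from $v$, where $\chi=O(\log H)$.

**Lemma 7.** Let $Q_0\le\dots\le Q_R$ be functions from a finite set $\mathcal B$ to $[0,1]$, each with $\max Q_t-\min Q_t\le\omega$. Suppose $\beta\omega\le1/2$, and let $\mu_t\propto\exp\big(\beta(Q_{t-1}+\sum_{s=1}^{t-1}Q_s)\big)$. Then for every $a\in\mathcal B$,
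$$\sum_{t=1}^R\big(Q_t(a)-\mathbb E_{\mu_t}Q_t\big)\le\frac{\ln|\mathcal B|}{\beta}+2\beta\omega.$$

*Proof of Theorem 5.* **Positions read.** The estimate $\widehat W_t(v,\cdot)$ depends on the inspected letters and lists. The lists at a node depend only on the estimates from earlier rounds at its children. Tracing these dependencies gives a set of leaves determined by the seed.

Let $n_t(j)$ bound the number of leaves needed for all estimates up to round $t$ at a node of height $j$. For some $M=H^{O(1)}$,
$$n_t(j)\le n_{t-1}(j)+M\chi^j+\sum_{i<j}M\chi^i\,b\,n_{t-1}(j-i-1),\qquad n_{-1}=0.$$
Hence $n_t(j)\le(1+M+Mbh)^{t+1}\chi^j$. Since $h=O(H/\log H)$,
$$\log|S|=O\big(H^{0.9}\log H+H\log\log H/\log H\big),$$
as required.

**Regret at one node.** With probability at least $1-b^{-2}$, all estimates have error at most $\zeta$. Assume this.

Fix optimal cut points for the root. They give every node $v$ a window $I_v$, and every internal node a cut vector $a^v$. Put
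$$r_t(v)=Q_t(v,a^v)-W_t(v,I_v).$$
Call $v$ *straight* if $a^v$ has deviation at most $\eta|v|$. We claim that
$$\sum_{t=1}^Rr_t(v)\le2\ \text{ for all }v,\qquad\sum_{t=1}^Rr_t(v)\le O(H^{-0.18})\ \text{ for straight }v.\tag{3}$$

Round $a^v$ down to the grid, obtaining $\bar a$ with window $\bar I$. Each coordinate moves by at most $|v|/H^3$. Let $\widetilde W_t$ be the maximum of $\mathbb E_\mu Q_t(v,\cdot)$ over $\mu\in\mathcal L_t(v,\bar I)$. By the Lipschitz property and (2),
$$r_t(v)\le Q_t(v,\bar a)-\widetilde W_t+4bH^{-3}.$$
The greedy addition and $Q_t\ge Q_{t-1}$ give $\widetilde W_t\ge Q_{t-1}(v,\bar a)-2\zeta$. The sum over $t$ telescopes, which proves the first bound.

If $v$ is straight, then $\bar a$ lies in the band, which has at most $H^{3b}$ elements. Two elements of the band differ by at most $4\eta|v|$ in each coordinate. So $Q_t(v,\cdot)$ varies by at most $\omega$ on the band, and Lemma 7 applies. The distribution added by the hedging step is pointwise at least $e^{-2\beta R\zeta}\mu_t$, so its expected value is smaller by at most $2\beta R\zeta$. The total regret is therefore at most $(3b\ln H+2)\sqrt\omega+O(1/H)=O(H^{-0.18})$. This proves (3).

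**Summing along a path.** Let $v^0,\dots,v^h$ be a uniformly random path from the root to a leaf. Let $Z_j$ be the length of $I_{v^j}$ divided by $|v^j|$. This is a nonnegative martingale with $Z_0=1$ and $Z_{j+1}\le bZ_j$.

Let $\sigma$ be the first time that $Z_j>b^2$, or $h$ if there is none. Doob's inequality gives $\Pr[\sigma<h]\le b^{-2}$. Also $Z_\sigma\le b^3$, so $\mathbb EZ_\sigma^2\le b^3$.

If $v^j$ is not straight, then $|Z_{j+1}-Z_j|>\eta$ for at least one child, so this step has conditional variance at least $\eta^2/b$. Hence the expected number of non-straight nodes before time $\sigma$ is at most $b^4/\eta^2=O(H^{0.84})$.

The sequence $V(v^j,I_{v^j})$ is also a martingale, and $W_t=V$ at the leaves. Telescoping $W_t$ along the path gives, on the window of the root,
$$V(\text{root})-W_t(\text{root})\le b^{-2}+\mathbb E\sum_{j<\sigma}r_t(v^j).$$
Average over $t=1,\dots,R$, and use (3) and $W_t\le W_R$. This yields
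$$0\le V(\text{root})-W_R(\text{root})\le b^{-2}+O(H^{0.84}/R)\le2b^{-2}.$$
Including $\zeta$ and the failure probability, the expected error is at most $4b^{-2}b^h\le4L/b$. ∎

### 2.2 Bounding the Load of a Vertex

Theorem 5 does not apply to DTW directly, because one vertex of the mean can contribute up to $m$. Which vertex does so may differ from input to input. We spread this load by inserting a few spare vertices.

Fix $\delta\in(0,1/2)$ and a finite $(\delta/p)$-net $\Sigma$ of $X$. The proofs for this subsection are in Appendix A.2.

**Lemma 8.** There is an integer $w=O_\delta(N/\ell)$ with the following property. For every $c^*\in X^{\le\ell}$ there is a random $c'\in\Sigma^{\le\ell}$ such that, for all $\tau\in X^{\le m}$,
$$\mathbb E\big(D_{A,w}(c',\tau)-D_A(c^*,\tau)\big)_+\le O(\delta N).$$
The constant in $O(\delta N)$ is absolute.

We now express bounded loads by a score. Put $L=\lceil2A\ell/\delta\rceil$. Put $u=1/A$ if $m\le\ell/\delta$, and $u=\lfloor\delta m/\ell\rfloor$ otherwise. Then $Lu\ge m$.

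Let the vertex $\tau_i$ occupy the real interval $(i-1,i]$. A *piece* is a nonempty interval $J=(xu,yu]\subseteq(0,|\tau|]$ with integers $x,y$ and length $|J|\le w$. Its *gain* for $\sigma\in\Sigma$ is
$$1+|J|-\sum_{i:\ (i-1,i]\cap J\ne\emptyset}\rho(\sigma,\tau_i)^p.$$
Let $\gamma_\tau(\sigma,(x,y))$ be the largest gain of a piece inside $(xu,yu]$, or $0$ if none is positive, rounded down to a multiple of $\delta N/\ell$. Add a blank letter of gain $0$. Then $g_\tau=\gamma_\tau/(1+w)$ is a score. For $c\in\Sigma^{\le\ell}$, padded with blanks to length $L$, define
$$U(c,\tau)=|c|+|\tau|-(1+w)\,G_{g_\tau}(c).$$

**Lemma 9.** $D(c,\tau)\le U(c,\tau)\le D_{A,w}(c,\tau)+4\delta N$.

### 2.3 The Approximation Scheme

#### 2.3.1 Algorithm

> **Algorithm 1.**
> 1. Choose $\delta$ sufficiently small in terms of $\varepsilon,p,q$.
> 2. Draw $s=\kappa(\ell)^{O(1)}$ sequences $\tau^1,\dots,\tau^s$ from $T$, uniformly and independently.
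> 3. Tabulate the functions $\gamma_{\tau^i}$.
> 4. Return a $c\in\Sigma^{\le\ell}$ that minimizes $\sum_iU(c,\tau^i)^{q/p}$.

#### 2.3.2 Analysis

**Theorem 10.** Fix $\varepsilon>0$ and $A\in\mathbb N$. Algorithm 1 can be implemented in time $\kappa(\ell)^{O(1)}m+2^{\kappa(\ell)^{O(1)}}$. With probability at least $2/3$, its output $c\in X^{\le\ell}$ satisfies
$$\operatorname{cost}(T,c)\le\min_{c^*\in X^{\le\ell}}\sum_{\tau\in T}D_A(c^*,\tau)^{q/p}+\varepsilon n(m+\ell)^{q/p}.$$

*Proof.* Put $f_c(\tau)=\phi(U(c,\tau)/N)\in[0,1]$. Since $(1+w)L=O(N)$, Theorem 5 and (1) give estimates $\hat f_c(\tau)\in[0,1]$ with $\mathbb E|\hat f_c(\tau)-f_c(\tau)|\le\delta$ for all $c$ and $\tau$. They depend on $c$ only through $|c|$ and $c|_S$. If $\ell$ is below a constant, take $S=[L]$ instead.

For a fixed seed there are at most $M=\ell(|\Sigma|+1)^{|S|}$ functions $\hat f_c$. Let $\epsilon_i$ be independent random signs. By the maximal inequality for a finite class [3],
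$$\mathbb E_\epsilon\sup_c\Big|\frac1s\sum_i\epsilon_if_c(\tau^i)\Big|\le\delta+\mathbb E_{\text{seed}}\mathbb E_\epsilon\sup_c\Big|\frac1s\sum_i\epsilon_i\hat f_c(\tau^i)\Big|\le\delta+\sqrt{\frac{2\ln(2M)}s}.$$
This is at most $2\delta$ for a suitable $s=\kappa(\ell)^{O(1)}$. By symmetrization and Markov's inequality, with probability at least $2/3$ the sample average of every $f_c$ is within $12\delta$ of its average over $T$. The output then minimizes the latter average up to $24\delta$.

By Lemmas 8 and 9 and by (1), that minimum is at most the average of $\phi(D_A(c^*,\tau)/N)$ plus $\psi(O(\delta))$, for every $c^*$. Since $D\le U$, the guarantee follows.

Step 3 takes time $O(m)+L^{O(1)}$ per sequence, using prefix sums. For Step 4, build $c$ from left to right. A state records, for each sampled sequence, the current cut point and the accumulated gain. Each of these has $O(\ell)$ possible values. So all reachable states, with one witness each, can be computed in time $\ell^{O(s)}$. A best state, over all lengths up to $\ell$, gives the minimizer. ∎

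**Corollary 11.** For every $\varepsilon>0$ there is an $\varepsilon'>0$ such that, if $\ell\le\varepsilon'm$, Algorithm 1 achieves cost at most $\mathrm{OPT}_\ell+\varepsilon nm^{q/p}$.

Suppose also that $p=q$ and that $\sum_i\rho(\tau_i,\tau_{i+1})^p$ is at least $\gamma m$ on average over $T$, for a constant $\gamma>0$. Then, with $\varepsilon'$ depending also on $\gamma$, the algorithm achieves a $(1+\varepsilon)$-approximation.

*Proof.* The first claim follows from $D_1\le D+\ell$ and (1).

For the second, assign each $\tau_i$ to its first partner in an optimal warping. For all but $\ell$ indices, $\tau_i$ and $\tau_{i+1}$ have the same partner. The triangle inequality then gives $\sum_i\rho(\tau_i,\tau_{i+1})^p\le2^pD(c,\tau)+\ell$. So $\mathrm{OPT}_\ell=\Omega(\gamma nm)$, and the first claim applies with a smaller error. ∎

## 3 Lower Bounds

The auxiliary notation of this section is independent of Section 2.

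**Theorem 12.** There is an $\varepsilon>0$ such that the following holds for $X=[0,1]$, $p=q=2$, and every fixed integer ratio $W=m/\ell\ge1$. Suppose that an algorithm returns, with probability at least $2/3$, a mean in $X^{\le\ell}$ of cost at most $\mathrm{OPT}_\ell+\varepsilon nm$.

1. For infinitely many $\ell$, it must read $\ell^{\Omega(1/\log\log\ell)}$ input sequences.
2. Under the randomized ETH, it cannot run in time $2^{\ell^{o(1/\log\log\ell)}}\operatorname{poly}(n,m)$.

Since $\mathrm{OPT}_\ell\le2nm$, the theorem also applies to $(1+\varepsilon/2)$-approximations.

The construction uses the fact that a warping can shift a periodic stretch at almost no cost. Such shifts play the role of a prover's messages. The finer digits of a position play the role of a verifier's challenges.

### 3.1 Construction

Put $B=1000$, $\xi=10^{-8}$ and $\theta=10^{-5}$. A *system* consists of $n$ equations
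$$z_{e(1)}+z_{e(2)}+z_{e(3)}=b_e\pmod2$$
in $K$ variables, where each variable occurs in only one of the three places. It is *good* if some assignment satisfies at least $(1-\xi)n$ equations. It is *bad* if no assignment satisfies more than $3n/4$.

**Lemma 13.** It is NP-hard to distinguish good systems from bad ones.

Let $h\ge2$ be minimal with $2^h\ge K$. Let $\mathbb F$ be a field of prime order $F\in[Bh,2Bh]$.

**Rounds.** A *claim* consists of a vector $\lambda$ over $\mathbb F$, its *key*, and a *value* $y\in\mathbb F$. It is true for a *data* vector $x$ if $\langle\lambda,x\rangle=y$.

A $(d,\Gamma)$-round, with $\Gamma\subseteq\mathbb F$, cuts $\lambda$ and $x$ into $d$ blocks of equal length. Fix a $d\times d$ matrix $E$ of trace $1$, and a linear bijection $M$ from $\mathbb F^{d^2-1}$ to the matrices of trace $0$. The round takes a *position* $r$ for the claim, a position $\bar r$ for the data, and a *challenge* $(\alpha,\alpha')\in\Gamma^d\times\mathbb F^d$. It produces
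$$\lambda'=\Big(\sum_i\alpha_i\lambda_i,\ 1\Big),\qquad y'=\alpha^{\mathsf T}\big(yE+M(r)\big)\alpha',\qquad x'=\Big(\sum_j\alpha'_jx_j,\ \alpha^{\mathsf T}M(\bar r)\alpha'\Big).$$
It has two properties.

- **(P1)** If the claim is true, there is a shift $s$, independent of the challenge, such that $r=\bar r+s$ makes the new claim true. Indeed, the matrix $(\langle\lambda_i,x_j\rangle)_{ij}$ has trace $y$, so it equals $yE+M(s)$ for some $s$.
- **(P2)** Take two claims with different values, at arbitrary positions, and a uniform challenge. Their matrices differ, since their traces do. So, except for a fraction $1/|\Gamma|$ of the vectors $\alpha$, the difference of the new values is uniform in $\mathbb F$.

We start with vectors of length $2^h+2$ and perform $h+2$ rounds.

1. Perform $h$ rounds of type $(2,\mathbb F)$. Each turns length $2^j+2$ into $2^{j-1}+2$, so the length ends at $3$.
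2. Replace the key by its $d_1=3\lceil\log F\rceil$ binary digits, and the data by the corresponding entries $2^ix_j$. Perform a $(d_1,[B])$-round. At most $d_2=Bd_1+1$ keys are now possible.
3. Replace the key by a unit vector of length $d_2$, and the data by the table of its inner products with the possible keys. Perform a $(d_2,[B])$-round.

Both replacements preserve inner products. The final key is one of $B$ vectors, and it depends only on the initial key and the challenges. The *bucket* of the final value $y\in\{0,\dots,F-1\}$ is $\lfloor By/F\rfloor$.

Let $\epsilon_j$ bound the probability that round $j$ turns different values into equal values, or into equal buckets if $j=h+2$. By (P2), we may take $\epsilon_j=2/F$ for $j\le h$, then $1/B+1/F$, and finally $3/B+1/F$. Hence
$$\sum_j\epsilon_j\le8/B.\tag{4}$$

**Cells.** Each equation runs three claims in parallel, with separate positions and common challenges. A *cell* is a tuple
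$$(r_0,\ r_1,t_1,\ \dots,\ r_{h+2},t_{h+2},\ \iota).$$
Here $t_j$ is the challenge of round $j$, and $r_j$ lists the three positions for that round. The entry $r_0$ is a pair $(r',r'')$, and $\iota\in[\Lambda]$ is an index defined below. All coordinates of the $r_j$ are *digits* in $\{0,\dots,Z-1\}$. They are read modulo $2$ for $j=0$, and modulo $F$ otherwise. There are $\Delta=O(h)$ digits. We order the cells lexicographically.

At a cell, the three initial claims of equation $e$ have as keys the unit vectors of its variables. Their values are $r'$, $r''$ and $r'+r''+b_e$, reduced modulo $2$ to $\{0,1\}$. The rounds then give each claim a *label*, consisting of its final key and its bucket.

Assign to each challenge tuple $t=(t_1,\dots,t_{h+2})$ a word $\mathsf w(t)$ of length $\Lambda=\lceil\log\#t\rceil+1$ over $\{0,\dots,\Xi-1\}$, where $\Xi=8^{1/\xi}$ and $\#t$ is the number of tuples. We require that distinct words have no common subsequence of length at least $\xi\Lambda$. A greedy choice works in time polynomial in $\#t$, since each word excludes at most $4^\Lambda\Xi^{(1-\xi)\Lambda}=2^{-\Lambda}\Xi^\Lambda$ words.

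**Sequences.** In the sequence $\tau_e$, each cell contributes $J=3B^2$ *runs*, one for each triple of a claim, a key and a bucket. Number them $o=1,\dots,J$. Run $o$ consists of $W$ copies of the number
$$J\,\mathsf w(t)_\iota+o+\theta a_o.$$
Here $a_o=1$ if the triple describes a claim of $e$ together with its label, and $a_o=0$ otherwise. We call $J\mathsf w(t)_\iota+o$ the *skeleton* and $a\in\{0,1\}^J$ the *payload*.

All numbers lie in $[0,Y]$, where $Y=J\Xi+1$ is a constant. We rescale to $[0,1]$ at the end. Take $Z=\lceil F\Delta JY^2/(\xi\theta^2)\rceil$. The number $C$ of cells is then $2^{\Theta(h\log h)}$. Put $\ell=JC$ and $m=W\ell$.

### 3.2 Analysis

Let $p^i_k(t)$ be the fraction of equations whose $i$-th final key is $k$ under the challenges $t$. Put
$$\Phi=\mathbb E_t\sum_{i=1}^3\Big(1-\sum_kp^i_k(t)^2\Big).$$
This is the expected number of claims in which two independent random equations have different final keys. It can be computed in time $\operatorname{poly}(n,C)$, and it does not depend on the right-hand sides. Lemmas 13 to 15 are proved in Appendix A.3.

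**Lemma 14.** For a good system, $\mathrm{OPT}_\ell\le WnC\theta^2(\Phi+10^{-7})$.

**Lemma 15.** For a bad system, $\mathrm{OPT}_\ell\ge WnC\theta^2(\Phi+2\cdot10^{-6})$.

*Proof of Theorem 12.* Divide all numbers by $Y$ and put $\varepsilon=10^{-6}\theta^2/(JY^2)$. The two bounds then differ by $1.9\,\varepsilon nm$. Note that $\log\ell/\log\log\ell=\Theta(\log K)$.

For part 2, evaluating the cost of the algorithm's output distinguishes good systems from bad ones. This takes time $2^{K^{o(1)}}\operatorname{poly}(n)$. By Lemma 13, it contradicts the randomized ETH.

For part 1, take $n$ equations on disjoint variables, with independent uniform right-hand sides. This system is good. The system that contains every equation with both right-hand sides is bad, and it has the same $\Phi$. So for every mean, the cost averaged over all right-hand sides is at least the bound of Lemma 15 for $n$ equations.

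Suppose the algorithm reads at most $\varepsilon n/10$ sequences. Given what it has seen, the other right-hand sides remain independent and uniform. Each sequence contributes between $0$ and $2m$ to the cost. The sequences that were read therefore lower the expected cost by at most $0.2\,\varepsilon nm$. By Hoeffding's inequality, the cost exceeds $\mathrm{OPT}_\ell+1.5\,\varepsilon nm$ with probability $1-e^{-\Omega(n)}$. Finally, $n=K/3=\ell^{\Omega(1/\log\log\ell)}$. ∎

## 4 Application to Clustering

In $(k,\ell,p,q)$-clustering one chooses $k$ sequences in $X^{\le\ell}$, and each input pays $D^{q/p}$ to the nearest one.

**Theorem 16.** For every fixed $k$, Theorem 10 and the additive bound of Corollary 11 hold for $(k,\ell,p,q)$-clustering, with the same bounds on sample size and time.

*Proof.* Apply Lemma 8 to each centre of the comparison solution. In the proof of Theorem 10, replace $f_c$ by $\min_{j\le k}f_{c^j}$. The estimation error grows by at most a factor $k$, and $M$ becomes $M^k$. In Step 4, compute the reachable states for one centre and try all $k$-tuples of them. This takes time $\ell^{O(ks)}$. ∎

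## 5 Conclusions

For bounded data and additive error, the exponential dependence on the length of a DTW mean can be removed, but under ETH it cannot be made polynomial. The same threshold $\ell^{1/(\log\log\ell)^{1+o(1)}}$ governs the sample size and the logarithm of the running time.

The results are asymptotic, and the constants are far too large for practice. The guarantee is multiplicative only when the optimal cost is of order $nm^{q/p}$. Two problems remain open. The first is the factor $\log\log\log\ell$ between the exponents. The second concerns $\ell$ comparable to $m$, where we compete only with warpings of bounded slope. We do not know whether that restriction can be dropped.

## A Appendix

### A.1 Missing Proofs of Section 2.1

*Proof of Lemma 6.* Put $z=\lceil8\log H\rceil$, and write $\|\cdot\|$ for the $L^z$-norm of a random variable. For independent copies $Y_1,\dots,Y_k$ of $Y$, symmetrization and the inequalities of Khintchine and Minkowski give
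$$\Big\|\frac1k\sum_iY_i-\mathbb EY\Big\|\le2\sqrt{z/k}\,\|Y\|.\tag{5}$$

We define a *call of precision $r$* at $v$. It returns an estimate of $W_t(v,I)$ for every $I$, each with error at most $2^{-r}$ in this norm. For $r=0$ it returns $0$. For $r\ge1$ at a leaf, it returns the exact values.

Otherwise put $r^+=r+2$. For each $j=1,\dots,r^+$, repeat the following $k_j=144z\cdot16^{r^+-j}$ times: choose a uniform child $v_i$, and make calls of precisions $j$ and $j-1$ there. All choices are independent, and the same calls serve all windows and all list entries.

Fix a list entry $\mu$. Let $\widehat F_j(i)$ be the estimate of $\mathbb E_{a\sim\mu}W_t(v_i,(a_{i-1},a_i))$ obtained from a call of precision $j$. By induction and Minkowski's inequality, its error has norm at most $2^{-j}$. Thus $Y_j=\widehat F_j(i)-\widehat F_{j-1}(i)$ has norm at most $3\cdot2^{-j}$.

Estimate $\mathbb E_\mu Q_t(v,\cdot)$ by the sum over $j$ of the sample averages of $Y_j$. The expectations telescope, so the bias is at most $2^{-r^+}$. By (5), the fluctuation has norm at most
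$$\sum_{j\le r^+}6\cdot2^{-j}\sqrt{z/k_j}=2^{-r^+}\sum_{j\le r^+}2^{-(r^+-j)-1}\le2^{-r^+}.$$
The error therefore has norm at most $2^{-r-1}$. Insert these estimates into the at most $H^8$ relevant terms of (2). Taking their maximum multiplies the bound on the norm by at most $(H^8)^{1/z}\le2$. This completes the induction.

Give a call of precision $r$ the weight $32^r$. The calls that it makes directly have total weight at most
$$\sum_j2k_j32^j\le576z\cdot32^{r^+}\le\chi\,32^r,\qquad\chi=2^{20}z.$$
So it causes at most $32^r\chi^i$ calls at distance $i$.

Take the least $r$ with $2^{-r}\le\zeta/2$, so that $32^r=H^{O(1)}$. Each estimate is then within $\zeta$ with probability at least $3/4$. There are $2^{O(H)}$ windows, so the median of $O(H)$ independent calls proves the lemma. ∎

*Proof of Lemma 7.* Let $\nu_t\propto\exp(\beta\sum_{s=1}^tQ_s)$, with normalizing sum $\mathcal Z_t$. By Jensen's inequality,
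$$\mathcal Z_{t-1}/\mathcal Z_t=\mathbb E_{\nu_t}e^{-\beta Q_t}\ge e^{-\beta\mathbb E_{\nu_t}Q_t}.$$
Therefore
$$\sum_tQ_t(a)\le\frac{\ln\mathcal Z_R}\beta\le\frac{\ln|\mathcal B|}\beta+\sum_t\mathbb E_{\nu_t}Q_t.\tag{6}$$

Put $\Delta_t=Q_t-Q_{t-1}\ge0$ and $d_t=\mathbb E_{\nu_t}\Delta_t$. Since $\mu_t\propto\nu_te^{-\beta\Delta_t}$, we have $\mu_t\ge\nu_t(1-\beta\Delta_t)$. So the total variation distance between $\mu_t$ and $\nu_t$ is at most $\beta d_t$. Hence
$$|\mathbb E_{\mu_t}Q_s-\mathbb E_{\nu_t}Q_s|\le\beta\omega d_t\quad\text{for every }s.\tag{7}$$

Also $\mu_t\propto\nu_{t-1}e^{\beta Q_{t-1}}$, which implies $\mathbb E_{\mu_t}Q_{t-1}\ge\mathbb E_{\nu_{t-1}}Q_{t-1}$. Together with (7), this gives
$$d_t\le\mathbb E_{\nu_t}Q_t-\mathbb E_{\nu_{t-1}}Q_{t-1}+\beta\omega d_t.$$
Summing over $t$ yields $\sum_td_t\le2$. Now combine (6) and (7). ∎

### A.2 Missing Proofs of Section 2.2

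*Proof of Lemma 8.* A partial warping has at most $N$ pairs, so rounding $c^*$ to $\Sigma$ costs at most $\delta N$. If $\ell$ is below a constant depending on $\delta$, take $w=m$, and we are done. Otherwise put
$$k=\lceil1/\delta\rceil,\qquad P=\lceil6|\Sigma|/\delta\rceil,\qquad\Lambda=\lceil P/\delta\rceil.$$

**The new mean.** Delete the vertices in a random residue class modulo $k$. This leaves room for at least $\lfloor\ell/k\rfloor\ge\delta\ell/3$ new vertices. Insert a list of all letters of $\Sigma$ after every $P$ remaining vertices, and append $\lfloor\ell/P\rfloor$ further lists. This adds at most $\delta\ell/3$ vertices and defines $c'$.

Fix $\tau$ and a partial warping attaining $D_A(c^*,\tau)$. In expectation, the deletion removes at most $\delta N$ of its pairs.

**Heavy and light vertices.** Put $w_i=\lceil N/\ell\rceil\Lambda^i$ and $w=w_{k+1}$. For some $i\in[k]$, the vertices of $c'$ with degree in $(w_i,w_{i+1}]$ have at most $\delta N$ pairs in total. Remove these pairs. Call a vertex *heavy* if its degree exceeds $w_{i+1}$, and *light* otherwise.

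Split the partners of each heavy vertex into as few consecutive groups of size at most $w_{i+1}$ as possible. There are at most $2N/w_{i+1}\le2\ell/\Lambda^2\le\lfloor\ell/P\rfloor$ groups.

**Moving the groups.** Process the groups from left to right. For each group, start at its own vertex, or just after the vertex given to the previous group, whichever is later. Scan to the first vertex carrying the same letter as its own vertex, and give the group to that vertex. By induction, the $j$-th group is placed no later than the $j$-th appended list. So every scan succeeds, and it visits at most $2P$ vertices.

Remove the old pairs of all scanned light vertices. There are at most
$$2P\cdot\frac{2N}{w_{i+1}}\cdot w_i\le4\delta N$$
of them. Every vertex between the old and the new place of a group was scanned for that group or for an earlier one. Hence the result is a partial warping. Its degrees are at most $A$ on $\tau$ and at most $w$ on $c'$.

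Moved pairs keep their cost. Each removed pair raises the value by at most $2$. Each inserted or formerly heavy vertex raises it by at most $1$. The expected total increase is $O(\delta N)$. ∎

*Proof of Lemma 9.* Take optimal cut points, and a best piece $J_j$ for each vertex with positive gain. Pair $c_j$ with all $\tau_i$ whose interval meets $J_j$. This is a partial warping, and it covers at least $\sum_j|J_j|$ vertices of $\tau$. So its value is at most $U(c,\tau)$, and Observation 3 gives $D\le U$.

Conversely, take a partial warping attaining $D_{A,w}$. Divide the interval of each covered $\tau_i$ among its partners, in order, into positive multiples of $1/A$. Each covered $c_j$ receives an interval of length at most $w$ that meets exactly the intervals of its partners. The gains of these intervals add up to $|c|+|\tau|-D_{A,w}(c,\tau)$.

If $m>\ell/\delta$, shrink each interval so that its ends are multiples of $u$. This loses at most $(2u+1)\ell\le3\delta m$ in total. Rounding the gains loses at most $\delta N$. ∎

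### A.3 Missing Proofs of Section 3

*Proof of Lemma 13.* Håstad [13] proved that, for equations modulo $2$ with three distinct variables each, it is NP-hard to distinguish a satisfiable fraction of at least $1-\xi$ from one of at most $1/2+\xi$. Make one copy of the variables for each place, and list every equation in all six orders. In the first case the resulting system is good.

In the second case, write assignments as vectors of signs. Three assignments $x,y,z$ satisfy a fraction $(1+f(x,y,z))/2$ of the equations, where $f$ is a symmetric trilinear form. The polynomial $f(v,v,v)$ is odd and multilinear, so its absolute value is at most $2\xi$ whenever all entries of $v$ lie in $[-1,1]$. With random signs $\epsilon_i$ and $v=\epsilon_1x+\epsilon_2y+\epsilon_3z$,
$$6f(x,y,z)=\mathbb E[\epsilon_1\epsilon_2\epsilon_3f(v,v,v)]\le54\xi.$$
So the system is bad. ∎

*Proof of Lemma 14.* Let $z$ satisfy at least $(1-\xi)n$ equations. The mean has one vertex for each run.

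At a cell with $\bar r_0=(r',r'')$, take as the three initial data vectors $z+r'\mathbf 1$, $z+r''\mathbf 1$ and $z+(r'+r'')\mathbf 1$, reduced modulo $2$ and padded with zeros. Apply the rounds, using the positions and challenges of the cell. For each claim $i$ and final key $k$, the final data determine a true bucket. Give the mean the payload $p^i_k(t)$ at that bucket and $0$ at the other buckets. As for the inputs, each vertex is its skeleton plus $\theta$ times its payload.

Suppose that $z$ satisfies $e$. Shifting $\bar r_0$ by $(z_{e(1)},z_{e(2)})$ makes all three initial claims true. By (P1), we can shift each later $\bar r_j$ by a vector with entries in $\{0,\dots,F-1\}$ so that they stay true. Each shift depends only on the entries of the cell before $\bar r_j$. Hence this partial map from cells of the mean to cells of $\tau_e$ is strictly increasing, and it preserves $t$ and $\iota$.

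The map is undefined only if a digit overflows, which happens for at most a fraction $\Delta F/Z$ of the cells. Extend it to a warping as in Observation 3. The unmatched vertices cost at most $2WJC(\Delta F/Z)Y^2\le2\xi WC\theta^2$.

A matched cell with final keys $k_1,k_2,k_3$ costs
$$W\theta^2\sum_i\Big(1-2p^i_{k_i}(t)+\sum_kp^i_k(t)^2\Big).$$
This expression is nonnegative, and its sum over all equations and all cells is $WnC\theta^2\Phi$.

For an unsatisfied equation, match corresponding runs, at a cost of at most $6WC\theta^2$. The total is at most $WnC\theta^2(\Phi+8\xi)$. ∎

*Proof of Lemma 15.* Let $c$ have at most $\ell$ vertices. Since $\Phi\le3$, we may assume that its cost is at most $4WnC\theta^2$.

**Step 1: The mean follows the skeleton.** Fix an optimal warping for each $e$. Map each run of $\tau_e$ to the vertex closest to it in value among the partners of its copies. This map is nondecreasing.

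Call a run *faulty* if its image differs from its skeleton by at least $1/2$. A faulty run costs at least $W/16$. So on average there are at most $64\theta^2C$ faulty runs per equation.

Consecutive runs have different skeletons, so they have the same image only if one of them is faulty. The $\ell-1$ increments of the map sum to at most $\ell-1$. Hence the number of increments greater than $1$ is at most the number of zero increments, which is at most twice the number of faulty runs. Call a cell *intact* if its runs are not faulty and have consecutive images. On average, all but $192\theta^2C$ cells are intact.

A *slot* is a block of consecutive vertices of $c$ that are at distance less than $1/2$ from $Ja+1,\dots,Ja+J$, respectively, for some integer $a$. Slots are disjoint, so there are at most $C$. Add empty slots to obtain exactly $C$. The intact cells of $\tau_e$ map to slots in strictly increasing order, and we say that $e$ is *present* at these slots.

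Let $S$ be the set of equations present at a slot, with payloads $a_e$. For every vector $v$,
$$\sum_{e\in S}\|v-\theta a_e\|_2^2\ge\frac{\theta^2}{2n}\sum_{e,f\in S}\|a_e-a_f\|_2^2.$$
Each claim with different labels contributes $2$ to $\|a_e-a_f\|_2^2$. Thus, for a uniform slot and independent uniform equations $e,f$,
$$\frac{\operatorname{cost}(T,c)}{WnC\theta^2}\ge\mathbb E\,\#\{i:\ e,f\text{ are present and their }i\text{-th labels differ}\}.\tag{8}$$

**Step 2: Different keys.** For fixed $e,f$, the common slots define an increasing matching between their cells. Call $e,f$ *aligned* at a slot if both are present there with the same challenge tuple.

Group the cells into blocks of $\Lambda$ that differ only in $\iota$. The pairs of blocks occurring in the matching form a chain, so there are at most $2C/\Lambda$ of them. A pair with different challenge tuples contains at most $\xi\Lambda$ matches, by the choice of the words. Therefore, if $e$ and $f$ are each uniform and the slot is independent of them, they fail to be aligned with probability at most $384\theta^2+2\xi<10^{-7}$.

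Final keys depend only on the equation and the challenges. So claims with different keys contribute at least $\Phi-3\cdot10^{-7}$ to (8).

**Step 3: Disagreements survive.** Fix $e,f,i$. We claim that there are at most $16C/B$ slots at which $e,f$ are aligned and their $i$-th claims have different initial values but equal buckets.

At such a slot, let $j$ be the first round after which the values agree, or $j=h+2$ if there is none. Consider the prefixes $(r_0,r_1,t_1,\dots,t_{j-1},r_j)$ of the two cells. The pairs of such prefixes occurring in the matching form a chain, so their number is at most twice the number of prefixes.

A pair of prefixes fixes both values before round $j$ and both positions in that round. Hence at most a fraction $\epsilon_j$ of the cells of $\tau_e$ extending its prefix have a challenge $t_j$ that causes the agreement. Each cell is matched at most once, so round $j$ accounts for at most $2\epsilon_jC$ slots. The claim follows from (4).

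**Step 4: Equal keys and different buckets.** At each slot, the initial values of a present equation satisfy that equation. Give each absent equation arbitrary satisfying values. Assign each variable its majority value. Since the system is bad, at least $n/4$ equations disagree with this assignment in some place. Thus a uniform pair $(e,i)$ is in the minority with probability at least $1/12$.

Choose $f$ uniformly among the equations with $f(i)=e(i)$. Then $(f,i)$ is also uniform. The two initial values differ with probability at least $1/12$, because $2x(1-x)\ge x$ for $0\le x\le1/2$. By Steps 2 and 3, with probability at least
$$\frac1{12}-\frac{16}B-10^{-7}\ge\frac1{16},$$
both equations are present and their $i$-th claims have equal final keys and different buckets.

For each slot, claim index and final key, fix a most frequent bucket. Call a present claim *dissenting* if it has another bucket. By the preceding bound, a uniform triple of slot, index and equation is dissenting with probability at least $1/32$.

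For a fixed slot and index, let $\mu_k$ be the fraction of equations that dissent with key $k$. Two independent equations are present with equal keys and different buckets with probability at least $\sum_k\mu_k^2\ge(\sum_k\mu_k)^2/B$. By Jensen's inequality, such claims contribute at least $3/(32^2B)>2.9\cdot10^{-6}$ to (8). Adding the contribution from Step 2 proves the lemma. ∎
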